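\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Adr}{\mathit{Adr}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\cells}{\mathit{cells}}
\newcommand{\leak}{\mathit{leak}}
\newcommand{\cas}{\mathtt{cas}}
\newcommand{\nil}{\mathtt{null}}
\newcommand{\malloc}{\mathtt{malloc}}
\newcommand{\free}{\mathtt{free}}
\newcommand{\putop}{\mathtt{put}}
\newcommand{\takeop}{\mathtt{take}}

\title{The Price of Pointer Race Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Tight Bound on Leaked Memory for Non-blocking Pools\\ with Compare-and-Swap and Finite Data}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Pointer race freedom reduces verification under explicit memory management to verification under garbage collection.
We ask whether pointer races can always be programmed away, and determine what it costs to do so.
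The setting is non-blocking stacks, queues, and other pools that serve unboundedly many identical threads with reads, writes, single-word compare-and-swap, and $d$ data values.
(1)~With $n$ concurrent operations, every pointer race free implementation can be made to leak $\Omega(\sqrt{n/d})$ cells, which no continuation with the same bound on concurrency recovers.
This holds more generally if no compare-and-swap ever succeeds due to a re-allocation.
(2)~The bound is tight for every $d\geq 3$.
(3)~If dangling pointers may be compared, three data values suffice for a lock-free stack that leaks nothing.
So without unbounded counters or stronger primitives, pointer races are necessary for returning all memory.
We also give a lock-free universal construction without counters whose memory stays bounded when threads stall. It dereferences dangling pointers, but only after their address has been re-allocated.
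\end{abstract}

\section{Introduction}

A non-blocking data structure must free its cells while other threads, which it cannot wait for, may still point to them.
Haziza, Hol\'ik, Meyer, and Wolff~\cite{HHMW} call the use of such a pointer a \emph{pointer race}.
They prove that a pointer race free (PRF) program behaves the same under explicit memory management and under garbage collection.
They also observe that lock-free code is often racy on purpose.
To cover it, they introduce strong pointer race freedom (SPRF), which tolerates comparisons of dangling pointers but no longer reduces verification to garbage collection.

This leaves open whether the races are needed.
If they were a mere optimization, one could rewrite the code and keep the simple semantics.
In the present paper, we show that this is impossible for pointer programs with compare-and-swap ($\cas$) and finite data.
A non-blocking stack for arbitrarily many threads can return all its memory only if it has pointer races.
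In fact, it must exhibit the ABA phenomenon that reclamation schemes are built to prevent: some $\cas$ has to succeed because a cell was freed and re-allocated.

\begin{example}\label{ex:enter}
Before a thread touches a shared cell, it has to make its presence known to those who might free the cell.
If the number of threads is unknown, it is natural to allocate a token and add it to a chain:
\begin{verbatim}
  tok := malloc
  repeat p := Last; tok.pred := p until cas(Last, p, tok)
\end{verbatim}
Until the $\cas$ succeeds, the thread is invisible.
If tokens are ever freed, the target of \texttt{p} may be freed and re-allocated in the meantime, and the $\cas$ is a pointer race.
To protect \texttt{p}, the thread would first have to make its presence known.
Two ways out of this circle are common.
One can keep the tokens forever, as is done with hazard pointer records~\cite{Michael}, or one can count the threads in an integer~\cite{HLM,DHLM}.
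We show that every solution must accept a leak, a counter, or the ABA.\qed
\end{example}

\paragraph*{Contributions}
A pool is a stack, a queue, or any other container with $\putop$ and $\takeop$.
We consider implementations from reads, writes, and single-word $\cas$ that are correct for any number of identical threads, and in which threads keep no state between operations.
Let $\leak_P(n)$ be the number of cells that an empty pool $P$ may be unable to get rid of when at most $n$ operations run concurrently.
\begin{itemize}
\item[(1)] We determine the leak of race free pools with $d$ data values.
\begin{itemize}
\item[(1.1)] If $P$ is obstruction-free and PRF, or only ABA-free, then $\leak_P(n)=\Omega(\sqrt{n/d})$ for large $n/d$ (Theorem~\ref{thm:lower}).
\item[(1.2)] For every $d\geq 3$ there is a lock-free PRF stack with leak at most $1+\sqrt{2n/d}$ (Theorem~\ref{thm:prf}).
\end{itemize}
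\item[(2)] We show that races remove the leak.
\begin{itemize}
\item[(2.1)] There is a lock-free SPRF stack with three data values and leak $0$ (Theorem~\ref{thm:sprf}).
\item[(2.2)] If pointers may also be dereferenced after a re-allocation, then every copyable sequential object with finite data has a lock-free implementation with finite data in which all but two cells of overhead are charged to pending operations (Theorem~\ref{thm:adaptive}).
\end{itemize}
\end{itemize}
Result~(1.1) also applies to every program that never accesses unallocated memory and has the same control flow as under garbage collection.
Hence no sharper criterion for the coincidence of the two semantics can avoid it.

The restrictions matter.
The lower bound is void if a data word can count to $n$, and it fails if atomic swap is available (Remark~\ref{rem:swap}).
On a machine with wide words, it says that a race free $\cas$-based implementation with constant leak has to use $\Omega(n)$ data values.
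In particular, a binary counter spread over $O(\log n)$ small words cannot do the job of a wide one.
Finally, the stacks in (1.2) and (2.1) postpone reclamation while a thread is stalled. Result~(2.2) is there to remove this weakness.

\paragraph{Related Work}
Meyer and Wolff extend~\cite{HHMW} to programs that use a reclamation library~\cite{MW19,MW20}.
They note that such libraries typically do not free their own records, and that this is what makes them easy to verify~\cite{MW19}.
Theorem~\ref{thm:lower} explains why the two go together.
It also shows that a treatment of harmless ABAs, as in~\cite{MW19}, cannot be replaced by rewriting the program.
McKenney et al.~\cite{Zap} collect algorithms that use dangling pointers against the C and C++ standards, among them the loop in Example~\ref{ex:enter}.
That this loop tolerates ABA is well known.
We are not aware of an earlier proof that such a use is necessary for some task.

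The closest lower bound is by B\'edin et al.~\cite{Burden}: with infinitely many arriving threads, the space of \emph{wait-free} $\cas$-based objects cannot be bounded in terms of the active threads, although it can grow arbitrarily slowly.
There the cause is wait-freedom.
Our bound needs only obstruction-freedom, is polynomial, and disappears when races are allowed.
For a fixed number of threads, there are space bounds for conditional primitives~\cite{FHS06}, ABA detection~\cite{AW}, bounded queues~\cite{AKKP}, and buffers published by $\cas$~\cite{Paused}.
The ERA theorem~\cite{ERA} limits general-purpose reclamation schemes, whereas we allow the data structure to be redesigned freely.

Our proof uses covering~\cite{BL}, clones of identical threads~\cite{FHS98}, and the recurrence of bounded memory states~\cite{AW}.
These arguments work on a given set of locations.
The new ingredients are a home state, which extracts such a set from a dynamic heap, and hidden threads that undo the $\cas$ steps of others.

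Space-adaptive non-blocking algorithms are due to Herlihy et al.~\cite{HLM} and Doherty et al.~\cite{DHLM}.
Hadzilacos et al.~\cite{HTT} recently obtained a universal construction with space linear in the point contention, using a generalized $\cas$.
All three rely on counters, and our racy constructions do not.
We borrow grace periods~\cite{Fraser}, the interface of non-zero indicators~\cite{SNZI}, token chains from queue locks~\cite{MCS}, and clean-up by the last thread to leave, as in~\cite{Hyaline}.
Section~\ref{sec:adaptive} follows the copying method of~\cite{Herlihy93} and the predecessor links of~\cite{DHLM}.

\section{Heap-manipulating Libraries}\label{sec:model}

\subsubsection*{Syntax}
We follow~\cite{HHMW}, except that $\cas$ is a command and that a step reads or writes at most one shared location.
Let $\Adr$ be an infinite set of addresses and $\Dom$ a data domain containing $0$.
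A \textbf{word} is a pair in $(\Adr\cup\{\nil\})\times\Dom$, a pointer and a tag.
This subsumes plain pointers, plain data, and marked or versioned pointers.

A \textbf{library} $P$ has $g$ shared variables, cells with $f$ fields, and deterministic code for its operations.
A \textbf{location} is a shared variable or a field of a cell, and it holds one word.
There are infinitely many threads.
They run the same code on finitely many local variables, which are reset when an operation returns.
(A scheme in which threads join and part is covered by doing both in each operation. The address of a private cell can serve as a thread identifier.)
A step is one of the following:
\begin{itemize}
\item an invocation or a return, with data values as arguments and results;
\item a local step, which copies pointers or tags, computes on tags, or branches on tags or on the equality of pointers;
\item a read of a location, a write to it, or $\cas(x,u,v)$, which replaces the content of location $x$ by $v$ if it equals $u$ and reports whether it did;
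\item $p:=\malloc$ or $\free(p)$.
\end{itemize}
The target and the operands of a step are determined by the local state of the thread.

\subsubsection*{Semantics}
A \textbf{memory} consists of the shared variables and finitely many allocated cells.
A \textbf{state} adds the local states of the pending operations.
We identify a memory with the state in which nothing is pending.
The initial memory has no dangling pointers and is fixed up to a renaming of addresses.
A \textbf{run} is a sequence of steps from some state, finite unless stated otherwise.
A \textbf{computation} is a run from the initial memory.

A $\malloc$ returns any unallocated address and sets its fields to $(\nil,0)$.
A computation is \textbf{garbage-collected} if $\malloc$ only returns addresses that have not occurred before.
An access through $\nil$ is a \textbf{fault}, and so is a write, $\cas$, or $\free$ on an unallocated cell.
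Reading an unallocated cell is allowed and yields $(\nil,0)$.
In~\cite{HHMW} freed cells keep their content.
This makes no difference to programs that initialize their cells and ignore what they read from freed ones.

\subsubsection*{Races}
Every non-null pointer in a computation is a copy of the result of one allocation, its \textbf{origin}.
The pointer is \textbf{invalid} if the cell has been freed since that allocation, and valid otherwise.
As in~\cite{HHMW}, a \textbf{pointer race} is a step that dereferences, frees, or compares an invalid pointer.
A $\cas$ compares the word it expects with the word it finds.
A library is PRF if no computation has a pointer race.

A strong pointer race~\cite{HHMW} writes or frees through an invalid pointer, or tests or dereferences a value that was read through one.
We only need that a library which never dereferences or frees an invalid pointer is SPRF.

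\begin{definition}[ABA]
A successful $\cas$ is an \textbf{ABA} if the origin of the pointer it finds is later than the previous step of the executing thread.
A library is \textbf{ABA-free} if no computation has an ABA.
\end{definition}
So the expected address is re-allocated while the thread stands immediately before the $\cas$.
The definition is narrow on purpose, since this strengthens the lower bound.
ABA-free libraries may read freed cells, and they may compare dangling pointers as in the validation of a hazard pointer.

\begin{lemma}\label{lem:aba}
A library $P$ is ABA-free in each of the following cases.
(i)~$P$ is PRF.
(ii)~$P$ never accesses an unallocated cell, and every computation has a garbage-collected one with the same sequence of threads, commands, and outcomes of comparisons.
\end{lemma}

\subsubsection*{Pools and Leaks}
A \textbf{pool} is a library without faults that has operations $\putop$ and $\takeop$ and is linearizable~\cite{HW} with respect to a sequential specification of the following kind:
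a $\takeop$ fails if and only if it is preceded by as many successful $\takeop$s as $\putop$s.
A library is \textbf{obstruction-free} if, from every reachable state, an operation that runs alone returns.
It is \textbf{lock-free} if every infinite computation has infinitely many invocations.
This is the usual guarantee for each finite number of threads.

A run is \textbf{$n$-bounded} if at most $n$ operations are pending at any time.
It is \textbf{balanced} if it contains as many returns of $\putop$ as of successful $\takeop$.
A computation is \textbf{idle} if it is balanced and ends with no operation pending.

\begin{definition}[Leak]
$\leak_P(n)$ is the least $k$ such that every $n$-bounded computation of $P$ can be extended to an $n$-bounded idle computation that ends with at most $k$ allocated cells.
It is $\infty$ if there is no such $k$.
Moreover, $d_P(n)\leq|\Dom|$ is the number of tags that occur in $n$-bounded computations.
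\end{definition}
The extension may contain any number of further operations.
So cells whose reclamation is only deferred do not count as leaked.

\section{The Leak of Race Free Pools}\label{sec:lower}

\begin{theorem}[Leak Bound]\label{thm:lower}
Let $P$ be an obstruction-free and ABA-free pool, and let $n\geq1$ be such that $\leak_P(n)$ and $d_P(n)$ are finite. Then
\[ n\ <\ d_P(n)\cdot\bigl(g+1+(f+1)\cdot\leak_P(n)\bigr)^2 .\]
\end{theorem}

\begin{corollary}\label{cor:lower}
An obstruction-free pool with $|\Dom|=d$ that satisfies (i) or (ii) of Lemma~\ref{lem:aba} has
$\leak_P(n)>(\sqrt{n/d}-g-1)/(f+1)$.
\end{corollary}

For the rest of the section, fix $P$ and $n$ as in the theorem. Let
\[ k:=\leak_P(n),\qquad d:=d_P(n),\qquad K:=g+1+(f+1)k. \]
The idea is that an arriving thread has to leave a trace in the part of the memory that is never given up.
We show that a trace can be erased, unless it gives some location a word that the location has not held before.
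There are fewer than $K$ such locations, and about $Kd$ words for each.

We write $\supp(s)$ for the addresses that are allocated or occur in a state $s$.
For a run $\rho$, $\supp(\rho)$ is the union over its states, including the first.
Runs are closed under permutations of addresses and of threads. In particular:
\begin{description}
\item[(Rename)] If $A,B\subseteq\Adr$ are finite and disjoint, then any run can be renamed, fixing $A$ pointwise, so that its support avoids $B$.
\end{description}

\subsection{A Home State}
We first find a memory to which the pool can always return, with the very same addresses, and from which it can drop every address outside a fixed set $S$.
The lemmas of this section are proven in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:home}
There are a memory $Q$ and a set $S\subseteq\supp(Q)$ with the following properties.
\begin{itemize}
\item[(a)] $Q$ ends an $n$-bounded idle computation, has at most $k$ cells, and $|\supp(Q)|<K$.
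\item[(b)] Every $n$-bounded run from $Q$ extends to an $n$-bounded balanced run ending in $Q$.
\item[(c)] For every address $c\notin S$, some run from $Q$ to $Q$ visits a state $s$ with $c\notin\supp(s)$.
\end{itemize}
\end{lemma}
A word is \textbf{stable} if its pointer is in $S\cup\{\nil\}$.
A location is \textbf{stable} if it is a shared variable or a field of an address in $S$.

\subsection{Ghosts}
A \textbf{ghost set} $G$ consists of finitely many threads that are pending in $\putop$, with their local states, and of a finite set $\cells(G)$ of allocated cells, with their content.
If $\supp(s)\cap\cells(G)=\emptyset$, then $s\oplus G$ is the state $s$ with these threads and cells added.
The other threads cannot notice them:
\begin{description}
\item[(Frame)] A run $\rho$ from $s$ to $s'$ with $\supp(\rho)\cap\cells(G)=\emptyset$, executed by threads outside $G$, is also a run from $s\oplus G$ to $s'\oplus G$.
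\end{description}
Ghosts may point into $s$, and $\rho$ may free and re-allocate the targets of these pointers.

\begin{definition}[Available Edges]
A ghost set $G$ is \textbf{feasible} if some balanced run, not necessarily $n$-bounded, leads from $Q$ to $Q\oplus G$.
An \textbf{edge} $(x,u,v)$ consists of a stable location and two stable words.
It is \textbf{available} if some feasible ghost set has a thread whose next step is $\cas(x,u,v)$.
\end{definition}
Since we return to $Q$, available edges can be stocked in any quantity.

\begin{lemma}\label{lem:stock}
For every finite list of available edges and every finite $B\subseteq\Adr$, there is a feasible $G$ with $\cells(G)\cap B=\emptyset$ that has, for each entry of the list, a separate thread about to execute this $\cas$.
\end{lemma}

We start $\putop$ operations one after the other and stop each at a suitable point.
The following definition is the invariant of this process.

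\begin{definition}[Stage]
A \textbf{stage} of size $i$ is a pair $(\alpha,W)$.
Here $\alpha$ is a run from $Q$ in which $i$ threads invoke one $\putop$ each, none returns, and every $\malloc$ yields an address that has occurred neither in $Q$ nor earlier in the run.
Moreover, $W$ is a set of stable locations such that:
\begin{itemize}
\item[(S1)] For every $x\in W$, the next step of some thread after $\alpha$ is a write to $x$.
\item[(S2)] Every write or successful $\cas$ of $\alpha$ on a stable location $x\notin W$ is a $\cas(x,u,v)$ with $u$ stable. If $v$ is stable too, then $(x,u,v)$ is available.
\end{itemize}
\end{definition}

After $\alpha$, let a new thread $t$ invoke $\putop$ and run alone, again allocating only addresses that have not occurred.
Call writes, successful $\cas$ steps, and frees \emph{modifications}.
A step of $t$ is \textbf{quiet} if it is not the return and one of the following holds:
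\begin{itemize}
\item[(Q1)] It is not a modification, or it modifies a cell allocated by $t$, or it is a write or $\cas$ on a location in $W$.
\item[(Q2)] It is a $\cas$ on a stable location $x\notin W$ that replaces a stable word by a word which $x$ has held during $\alpha$.
\end{itemize}
A thread that has only taken quiet steps can be turned into a ghost.
The pending writes erase its traces in $W$, and other ghosts replay the history of the remaining locations.

\begin{lemma}[Hiding]\label{lem:hide}
Let $(\alpha,W)$ be a stage of size less than $n$, and let $\beta$ be a non-empty prefix of the run of $t$ that consists of quiet steps.
\begin{itemize}
\item[(i)] A stable location $x\notin W$ that is modified in $\beta$ holds a stable word after $\alpha.\beta$.
\item[(ii)] There is a feasible $G$ with $\cells(G)\cap\supp(\alpha)=\emptyset$ that contains $t$ in its local state after $\alpha.\beta$.
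\end{itemize}
\end{lemma}

\subsection{Exhausting the Stable Locations}
\begin{proof}[of Theorem~\ref{thm:lower}]
The empty run with $W=\emptyset$ is a stage of size $0$.
Given a stage $(\alpha,W)$ of size $i<n$, we construct one of size $i+1$.
Run a new thread $t$ as above.
By obstruction-freedom it eventually returns, so it has a first step $e$ that is not quiet.
Let $\beta$ be the steps before $e$, and take $G$ from Lemma~\ref{lem:hide}.
Then $Q\oplus G$ is reached by a balanced computation, and $t$ is about to execute the command of $e$.
There are six cases, of which the first three are impossible.

\smallskip\noindent\textbf{Case 1: $e$ is the return.}
A $\takeop$ that runs alone from $Q$ returns and fails, because $Q$ ends an idle computation.
From $Q\oplus G$, let $t$ return and then execute this $\takeop$, using (Rename) and (Frame).
When the $\takeop$ is invoked, the completed $\putop$s outnumber the successful $\takeop$s, and no other $\takeop$ is pending.
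Its failure contradicts linearizability.

\smallskip\noindent\textbf{Case 2: $e$ modifies a cell $c\notin S$ that $t$ has not allocated.}
Then $c\in\supp(\alpha)$, and so $c\notin\cells(G)$.
Take the run of Lemma~\ref{lem:home}(c) for $c$.
Rename it, fixing $\supp(\alpha)$, to avoid $\cells(G)$, and execute it from $Q\oplus G$.
It visits a state in which $c$ is unallocated.
If $t$ moves there, it faults.

\smallskip\noindent\textbf{Case 3: $e$ is a $\cas$ on a stable $x\notin W$ that replaces an unstable word $u$.}
By Lemma~\ref{lem:hide}(i), $x$ already holds $u$ after $\alpha$.
Let $c\in\supp(\alpha)\setminus S$ be the pointer of $u$.
From $Q\oplus G$, execute the run of Lemma~\ref{lem:home}(c) for $c$, renamed as in Case~2.
This leads back to $Q\oplus G$.
Then execute $\alpha$, which is possible by (Frame).
Now $x$ holds $u$, and the $\cas$ of $t$ succeeds.
On the way, there was a state in which $c$ occurred only inside $G$.
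No ghost has moved and no cell of $G$ has been read since then.
So the pointer found in $x$ originates from a $\malloc$ after the previous step of $t$.
This is an ABA.

\smallskip\noindent\textbf{Case 4: $e$ is a write to a stable $x\notin W$.}
The new stage is $(\alpha.\beta,\ W\cup\{x\})$.

\smallskip\noindent\textbf{Case 5: $e$ is a $\cas$ on a stable $x\notin W$ that replaces a stable word by one that $x$ has not held during $\alpha$.}
The new stage is $(\alpha.\beta.e,\ W)$.

\smallskip\noindent\textbf{Case 6: $e$ frees a cell in $S$.}
The new stage is $(\alpha.\beta.e,\ W)$.

\smallskip
In Cases 4 to 6, (S1) holds because the earlier threads have not moved and, in Case~4, $t$ is about to write $x$.
For (S2), consider a write or successful $\cas$ that $t$ has executed on a stable location $x\notin W$.
By (Q2) and Case~5, it is a $\cas(x,u,v)$ with $u$ stable.
If $v$ is stable, Lemma~\ref{lem:hide}(ii) applied to the steps of $t$ before this $\cas$ shows that $(x,u,v)$ is available.

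We thus obtain a stage of size $n$ in $n$ rounds. It remains to count the rounds.
The final run is $n$-bounded, so it contains at most $(|S|+1)d\leq Kd$ stable words.
It never allocates an address in $S$, and $P$ has no faults.
Hence Case~6 occurs at most $k$ times, and Cases 4 and~5 only concern the at most $g+fk$ locations that exist in $Q$.
Fix such a location $x$.
Case~4 occurs at most once for $x$.
While $x\notin W$, all words that $x$ holds are stable except possibly the last, so there are at most $Kd+1$ different ones.
Each occurrence of Case~5 gives $x$ a word that it has not held before, as steps of type (Q2) introduce no new words.
So Case~5 occurs at most $Kd$ times for $x$. Altogether,
\[ n\ \leq\ (g+fk)(Kd+1)+k\ \leq\ (K-1)(Kd+1)\ <\ K^2d .\]
This is the claimed bound.\qed
\end{proof}

\section{Reclamation with and without Races}\label{sec:upper}

We show that the bound is tight, and that comparisons of dangling pointers break it.
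Both results come from one transformation of garbage-collected code.

\subsection{Gates}
The input is a lock-free pool $L$ that never frees.
Instead, it marks cells by a command $\mathtt{retire}(p)$ that has no effect.
We call $L$ \textbf{$r$-retiring} if all its computations satisfy:
\begin{itemize}
\item[(R1)] Only cells are retired, never $\nil$, and each at most once.
\item[(R2)] No operation dereferences or compares a pointer to a cell that was retired before the operation was invoked.
\item[(R3)] After an idle computation, all but at most $r$ cells have been retired.
\end{itemize}
This is the discipline of epoch-based reclamation.
Treiber's stack~\cite{Treiber}, with the popped cell retired at the end of the pop, is $0$-retiring.
Indeed, an operation only dereferences and compares its own unpublished cell and cells that were on top of the stack during the operation.
The stack needs no tags besides the stored values.

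We add a field \texttt{link} to all cells, and shared variables \texttt{Retired}, \texttt{Limbo}, and \texttt{State}, all initially $(\nil,0)$.
With $\mathtt{FREE}=0$, $\mathtt{BUSY}=1$, and $\mathtt{DIRTY}=2$, the operations of $L$ are wrapped as follows.
\begin{verbatim}
op():      enter(); res := L.op(); leave(); clean(); return res
retire(p): repeat h := Retired; p.link := h
           until cas(Retired, h, p)
clean():   repeat s := State
           until s = DIRTY or cas(State, s, s+1)
           if s != FREE then return
           repeat                                  // one pass
             State := BUSY
             repeat h := Retired until cas(Retired, h, null)
             move the cells of list h to the list Limbo
             if vacant() then unlink and free all cells of Limbo
           until cas(State, BUSY, FREE)
\end{verbatim}
A cell counts as retired from the successful $\cas$ in \texttt{retire}.
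The thread that changes \texttt{State} from \texttt{FREE} to \texttt{BUSY} is the \emph{cleaner} until it changes it back.
There is at most one cleaner, and nobody waits for it.

The routines \texttt{enter}, \texttt{leave}, and \texttt{vacant} form the \textbf{gate}.
The first two end with a successful $\cas$, and an operation is \textbf{inside} between these two steps.
A gate modifies only its own variables and cells, and it may retire its own cells, once each, while inside.
We require:
\begin{itemize}
\item[(G1)] If some operation is inside throughout a call of \texttt{vacant}, the call returns false.
\item[(G2)] If all invoked operations have finished \texttt{leave} when a pass starts, and none is invoked during the pass, then \texttt{vacant} returns true in this pass.
\item[(G3)] If there are finitely many invocations, each call of a gate routine takes finitely many steps outside \texttt{retire}.
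\end{itemize}

\begin{lemma}\label{lem:wrap}
Let $L$ be a lock-free $r$-retiring pool, and let the gate satisfy (G1) to (G3).
Then the wrapped library is lock-free, and it is linearizable with respect to the specification of $L$.
The code of $L$, \texttt{retire}, and \texttt{clean} raises no fault and no pointer race.
Whenever no operation is pending, all retired cells have been freed.
\end{lemma}
The proofs for this section are in Appendix~\ref{app:upper}.

\subsection{A PRF Gate}
The proof of Theorem~\ref{thm:lower} suggests how to match it: use pointers to permanent cells as counter values.
The gate keeps a doubly linked list $c_1,c_2,\ldots$ that never shrinks.
Initially it consists of $c_1$, which is stored in \texttt{First}.
The word $(c_j,v)$ with $0\leq v<d$ encodes the number $(j-1)d+v$.
We write \texttt{w+1} and \texttt{w-1} for the neighboring numbers. They are computed by following \texttt{next} or \texttt{prev} when the tag wraps around.
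The field $c_i.\mathtt{count}$ starts at zero and is full at $(c_i,d-1)$, which encodes $id-1$.
\begin{verbatim}
enter():  c := First
          loop
            w := c.count
            if w != (c, d-1) then
              if cas(c.count, w, w+1) then return
            else
              if c.next = null then
                e := malloc; e.prev := c; e.count := (First, 0)
                if not cas(c.next, null, e) then free(e)
              c := c.next
leave():  repeat w := c.count until cas(c.count, w, w-1)
vacant(): walk the list; return whether all counts are (First, 0)
\end{verbatim}

\begin{theorem}[Tightness]\label{thm:prf}
Let $d\geq3$ and let $L$ be a lock-free $r$-retiring pool over $\Dom=\{0,\ldots,d-1\}$.
With this gate, the wrapped library is a lock-free PRF pool over $\Dom$.
Every $n$-bounded idle computation ends with at most $r+1+\sqrt{2n/d}$ allocated cells.
\end{theorem}
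The numbers of added variables and fields do not depend on $d$.
So Corollary~\ref{cor:lower} is tight in both $n$ and $d$.

\subsection{An SPRF Gate}
The second gate uses the chain of Example~\ref{ex:enter}, with \texttt{Last} initially $\nil$.
After an ABA, the field \texttt{tok.pred} holds the right address but is invalid.
The cleaner therefore never follows it.
It searches \texttt{Limbo} for a valid pointer with the same address.
\begin{verbatim}
enter():  tok := malloc
          repeat p := Last; tok.pred := p until cas(Last, p, tok)
leave():  retire(tok)
vacant(): top := Last; p := top
          while p != null
            search Limbo for a cell q with q = p
            if there is none then return false
            p := q.pred
          return cas(Last, top, null)
\end{verbatim}

\begin{theorem}[SPRF without Leak]\label{thm:sprf}
Let $L$ be a lock-free $r$-retiring pool over $\Dom\supseteq\{0,1,2\}$.
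With this gate, the wrapped library is a lock-free pool over $\Dom$ that never dereferences or frees an invalid pointer.
Every idle computation ends with at most $r$ allocated cells.
\end{theorem}
For Treiber's stack, we obtain an SPRF stack with leak $0$.
By Corollary~\ref{cor:lower}, no obstruction-free PRF stack with finite data has even a bounded leak.
The two notions of~\cite{HHMW} thus differ in what can be implemented with them.

\begin{remark}\label{rem:swap}
The loop in \texttt{enter} emulates \texttt{tok.pred := swap(Last, tok)}.
With an atomic swap in its place, the library of Theorem~\ref{thm:sprf} is PRF.
So Theorem~\ref{thm:lower} does not extend to swap, although $\cas$ is the stronger primitive for consensus.
\end{remark}

\section{Tolerating Stalled Threads}\label{sec:adaptive}

In Section~\ref{sec:upper}, one stalled thread delays all reclamation.
We now show that finite data also suffices to bound the memory at all times.
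The price is that invalid pointers are dereferenced, though only when their address is known to be allocated, and that each operation copies the object.

A \textbf{copyable object} is given by sequential code for its operations, together with routines \texttt{copy} and \texttt{dispose} that duplicate and free its representation.
We assume that all this code terminates, accesses only allocated cells of the representations it works on, and needs $O(s+1)$ cells on a representation of $s$ cells.
Moreover, \texttt{copy} only reads the original.

\begin{theorem}[Adaptive Space]\label{thm:adaptive}
Every copyable object over $\Dom\supseteq\{0,1,2\}$ has a lock-free linearizable implementation over $\Dom$ that never accesses an unallocated cell.
At any time, the number of allocated cells is at most
\[ s+2+\sum_{o\ \mathrm{pending}}O(s_o+n_o). \]
Here $s$ is the size of the current representation, and $s_o$ and $n_o$ are the largest such size and the largest number of pending operations since $o$ was invoked.
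\end{theorem}

The object passes through \emph{generations} $0,1,2,\ldots$
Generation $j$ has a base cell $b_j$, which holds a representation, and a chain of tokens leading down to $b_j$.
The only shared variable \texttt{X} holds the top of the current chain, tagged with $j\bmod2$.
Initially it is $(b_0,0)$, with $b_0.\mathtt{prev}=\nil$.
The constants \texttt{TOKEN} and \texttt{IN} are $0$, so a new cell is a token with status \texttt{IN}.
\begin{verbatim}
apply(op): loop
 1  tok := malloc
 2  repeat (a,par) := X; tok.down := a
    until cas(X, (a,par), (tok,par))
 3  b := tok; while b.kind = TOKEN do b := b.down
 4  if b.prev != null then b.prev.closed := 1
 5  new := malloc; new.kind := BASE; new.prev := b
    new.obj := copy(b.obj); res := op(new.obj); won := false
 6  repeat (a,v) := X
 7         if v != par or b.closed = 1 then break
 8         won := cas(X, (a,par), (new,1-par))
    until won
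 9  if won then b.top := a; collect(b, a)
           else dispose(new.obj); free(new)
10  if not cas(tok.status, IN, OUT) then collect(b, tok.down)
11  if won then return res

collect(b,c): while c != b
                if cas(c.status, IN, HEIR) then return
                c := c.down
              free the tokens from b.top down; dispose(b.obj)
              if b.prev != null then drop(b.prev)
              drop(b)
drop(b):      if not cas(b.half, 0, 1) then free(b)
\end{verbatim}
The chain replaces a reference counter.
The duty to free a closed generation moves down the chain and rests with the first thread that has not left.
The parity and the flag \texttt{closed} together replace a version counter.
The proof is in Appendix~\ref{app:adaptive}.

\section{Conclusion}
We have shown that a non-blocking pool built from reads, writes, and $\cas$ for arbitrarily many identical threads must leak unboundedly many cells, use unboundedly many data values, or admit an ABA.
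Without ABAs, the optimal leak for $n$ concurrent operations and $d\geq3$ data values is $\Theta(\sqrt{n/d})$ for large $n/d$.
For verification, this means that a method for leak-free code of this kind has to reason about counters or about re-allocation.
We leave open whether the space bound of Theorem~\ref{thm:adaptive} can be met by an SPRF library with finite data.

\begin{thebibliography}{99}
\bibitem{AW} Z.~Aghazadeh and P.~Woelfel. On the time and space complexity of ABA prevention and detection. In \emph{PODC}, 2015. arXiv:1507.02722.
\bibitem{AKKP} V.~Aksenov, N.~Koval, P.~Kuznetsov, and A.~Paramonov. Memory bounds for concurrent bounded queues. arXiv:2104.15003.
\bibitem{Burden} D.~B\'edin, F.~L\'epine, A.~Most\'efaoui, D.~Perez, and M.~Perrin. Wait-free CAS-based algorithms: The burden of the past. In \emph{DISC}, LIPIcs 209, 11:1--11:15, 2021.
\bibitem{BL} J.~Burns and N.~Lynch. Bounds on shared memory for mutual exclusion. \emph{Inf. Comput.}, 107(2), 1993.
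\bibitem{DHLM} S.~Doherty, M.~Herlihy, V.~Luchangco, and M.~Moir. Bringing practical lock-free synchronization to 64-bit applications. In \emph{PODC}, 2004.
\bibitem{SNZI} F.~Ellen, Y.~Lev, V.~Luchangco, and M.~Moir. SNZI: Scalable nonzero indicators. In \emph{PODC}, 2007.
\bibitem{FHS06} F.~Fich, D.~Hendler, and N.~Shavit. On the inherent weakness of conditional primitives. \emph{Distributed Computing}, 18(4), 2006.
\bibitem{FHS98} F.~Fich, M.~Herlihy, and N.~Shavit. On the space complexity of randomized synchronization. \emph{J. ACM}, 45(5), 1998.
\bibitem{Fraser} K.~Fraser. \emph{Practical lock-freedom}. PhD thesis, University of Cambridge, 2004.
\bibitem{HTT} V.~Hadzilacos, M.~Thiessen, and S.~Toueg. Generalized compare-and-swap and space-efficient universal constructions for the infinite-arrival model. arXiv:2605.19237, 2026.
\bibitem{HHMW} F.~Haziza, L.~Hol\'ik, R.~Meyer, and S.~Wolff. Pointer race freedom. In \emph{VMCAI}, 2016. arXiv:1511.00184.
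\bibitem{Herlihy93} M.~Herlihy. A methodology for implementing highly concurrent data objects. \emph{ACM TOPLAS}, 15(5), 1993.
\bibitem{HLM} M.~Herlihy, V.~Luchangco, and M.~Moir. Space- and time-adaptive nonblocking algorithms. \emph{ENTCS}, 78, 2003.
\bibitem{HW} M.~Herlihy and J.~Wing. Linearizability: A correctness condition for concurrent objects. \emph{ACM TOPLAS}, 12(3), 1990.
\bibitem{Paused} I.~Jafarizadeh. What does a paused writer cost? Exact space bounds for direct CAS publication. arXiv:2612.32075, 2026.
\bibitem{Zap} P.~E. McKenney, M.~Michael, J.~Maurer, P.~Sewell, et al. Pointer lifetime-end zap and provenance, too. ISO/IEC JTC1/SC22/WG21 P1726R5, 2021.
\bibitem{MCS} J.~Mellor-Crummey and M.~Scott. Algorithms for scalable synchronization on shared-memory multiprocessors. \emph{ACM TOCS}, 9(1), 1991.
\bibitem{MW19} R.~Meyer and S.~Wolff. Decoupling lock-free data structures from memory reclamation for static analysis. \emph{PACMPL}, 3(POPL), 2019. arXiv:1810.10807.
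\bibitem{MW20} R.~Meyer and S.~Wolff. Pointer life cycle types for lock-free data structures with memory reclamation. \emph{PACMPL}, 4(POPL), 2020. arXiv:1910.11714.
\bibitem{Michael} M.~Michael. Hazard pointers: Safe memory reclamation for lock-free objects. \emph{IEEE TPDS}, 15(6), 2004.
\bibitem{Hyaline} R.~Nikolaev and B.~Ravindran. Snapshot-free, transparent, and robust memory reclamation for lock-free data structures. In \emph{PLDI}, 2021.
\bibitem{ERA} G.~Sheffi and E.~Petrank. The ERA theorem for safe memory reclamation. In \emph{PODC}, 2023. arXiv:2211.04351.
\bibitem{Treiber} R.~K. Treiber. Systems programming: Coping with parallelism. Technical Report RJ 5118, IBM, 1986.
\end{thebibliography}

\appendix

\section{Proofs in Sections~\ref{sec:model} and~\ref{sec:lower}}\label{app:lower}

\begin{proof}[of Lemma~\ref{lem:aba}]
(i) In an ABA, the thread already held the expected pointer when its address was allocated anew.
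So this pointer is invalid, and the $\cas$ compares it.

(ii) Let $\tau$ be a computation and $\sigma$ its garbage-collected counterpart.
Identify their allocations by position.
We show by induction that the same allocations have been freed in both, and that corresponding variables and fields of allocated cells hold pointers of the same origin.
Since $\sigma$ neither re-allocates nor accesses unallocated cells, it dereferences and frees only valid pointers.
By the induction hypothesis, the corresponding pointer in $\tau$ is valid and designates the corresponding cell.
So each step preserves the claim.

A $\cas$ that succeeds in $\tau$ also succeeds in $\sigma$, where equal pointers have equal origins.
Hence in $\tau$ the pointer found has the origin of the expected one, which is no later than the previous step of the thread.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:home}]
Call a memory \emph{small} if it ends an $n$-bounded idle computation and has at most $k$ cells.
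Small memories exist, and their support has at most $g+(f+1)k=K-1$ elements.
For small $m$ and $m'$, write $m\Rightarrow m'$ if an $n$-bounded balanced run leads from $m$ to $m'$.
This relation is reflexive, transitive, and invariant under renaming.

Let $S(m):=\bigcap\{\supp(m')\mid m\Rightarrow m'\}$.
Then $m\Rightarrow m'$ implies $S(m)\subseteq S(m')$.
Choose $m_0$ with $|S(m_0)|$ maximal, and put $S:=S(m_0)$ and $M:=\{m\mid m_0\Rightarrow m\}$.
By maximality, $S(m)=S$ for all $m\in M$. We claim:
\begin{quote}
$(*)$ For $m\in M$ and finite $F\subseteq\Adr\setminus S$, there is $m'$ with $m\Rightarrow m'$ and $\supp(m')\cap F=\emptyset$.
\end{quote}
Suppose $a\in\supp(m)\cap F$.
As $a\notin S(m)$, there is $m\Rightarrow m'$ with $a\notin\supp(m')$.
Rename this run, fixing $\supp(m)$, to avoid $F\setminus\supp(m)$.
Then $\supp(m')\cap F\subseteq(\supp(m)\cap F)\setminus\{a\}$.
Repeating this step proves $(*)$.

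Write $m\approx m'$ if the memories differ by a renaming that fixes $S$ pointwise.
Small memories have bounded size and draw their tags from a set of $d$ elements, so there are finitely many classes.
The relation $\Rightarrow$ induces a preorder on them.
Choose $Q\in M$ in a bottom strongly connected component.
Then (a) holds, and $Q\Rightarrow m$ implies $m\Rightarrow Q'$ for some $Q'\approx Q$.

We show that $Q\Rightarrow m$ even implies $m\Rightarrow Q$.
By $(*)$, there are $m\Rightarrow m_1\Rightarrow m_2$ with
\[ \supp(m_1)\cap\supp(Q)=S\qquad\text{and}\qquad\supp(m_2)\cap\supp(m_1)=S .\]
Take a run $m_2\Rightarrow Q'\approx Q$ and rename it, fixing $\supp(m_2)$, to avoid $\supp(m_1)\setminus S$.
We still have $Q'\approx Q$, and both $\supp(Q')$ and $\supp(Q)$ meet $\supp(m_1)$ exactly in $S$.
So the bijection $\supp(Q')\to\supp(Q)$ that witnesses $Q'\approx Q$ extends to a permutation that fixes $\supp(m_1)$.
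Applying it to $m_1\Rightarrow Q'$ gives $m_1\Rightarrow Q$.

For (b), prefix the given run with an $n$-bounded idle computation that ends in $Q$.
By the definition of $k$, the run extends to an $n$-bounded balanced run that ends in a small $m$.
Then $Q\Rightarrow m$, and we continue with $m\Rightarrow Q$.
For (c), apply $(*)$ to $Q$ and $\{c\}$, and return to $Q$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:stock}]
We use induction on the list, starting with the empty ghost set.
Let $G$ serve all entries but the last.
Take a balanced run from $Q$ to $Q\oplus G'$ that witnesses the availability of the last entry.
Rename it, fixing $\supp(Q)$, to avoid $\cells(G)\cup(B\setminus\supp(Q))$, and let it use threads outside $G$.
The edge is unchanged because $S\subseteq\supp(Q)$.
Moreover, $\cells(G')$ avoids $\supp(Q)$ and hence all of $B$.
By (Frame), the run leads from $Q\oplus G$ to $Q\oplus(G\cup G')$.\qed
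\end{proof}

\begin{proof}[of Lemma~\ref{lem:hide}]
Let $x\notin W$ be a stable location that is modified in $\beta$.
The cells of $t$ are not in $S$, so all these modifications are of type (Q2).
Let $u_0$ be the content of $x$ in $Q$, and let $u_1,\ldots,u_j$ be the words that $\alpha$ stores in $x$, in this order.
By (S2), $u_0,\ldots,u_{j-1}$ are stable.
So is $u_j$, because the first modification in $\beta$ replaces it.
Hence all edges $(x,u_h,u_{h+1})$ with $h<j$ are available.
After $\beta$, the location holds some $u_l$. This proves~(i).

For (ii), list the edges $(x,u_l,u_{l+1}),\ldots,(x,u_{j-1},u_j)$ for all such $x$.
Let $G_0$ be given by Lemma~\ref{lem:stock} for this list and $B=\supp(\alpha.\beta)$.
Let $\omega$ consist of one pending write to each location in $W$, as provided by (S1).
Let $s$ be the state reached from $Q$ by $\alpha.\omega$.

Now go from $Q$ to $Q\oplus G_0$, and execute $\alpha.\beta$ using (Frame).
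Let the ghosts execute the listed $\cas$ steps in order.
They all succeed and restore each $x$ to $u_j$.
Then execute $\omega$.
Outside the cells of $t$, the run $\beta$ has modified only the restored locations and those in $W$, which are now overwritten.
So the state is $s\oplus G$, where $G$ consists of $G_0$ after its $\cas$ steps, the thread $t$, and the cells that $t$ has allocated and not freed.
By the choice of $B$ and of the addresses in $\beta$, $\cells(G)$ is disjoint from $\supp(\alpha)\supseteq\supp(s)\cup\supp(Q)$.

The run $\alpha.\omega$ is $n$-bounded.
By Lemma~\ref{lem:home}(b), there is a run $\gamma$ from $s$ to $Q$ such that $\alpha.\omega.\gamma$ is balanced.
Rename $\gamma$, fixing $\supp(\alpha)$, to avoid $\cells(G)$.
By (Frame), it leads from $s\oplus G$ to $Q\oplus G$.
No thread of $G$ has returned from its pending $\putop$, so the whole run is balanced.\qed
\end{proof}

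\section{Proofs in Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[of Lemma~\ref{lem:wrap}]
\textbf{Safety.}
We show the following by induction on the computation.
\begin{itemize}
\item[(1)] The code of $L$, \texttt{retire}, and \texttt{clean} has used only valid pointers.
\item[(2)] The steps of $L$ form a computation of $L$ when pointers are replaced by their origins.
\item[(3)] Each retired cell that has not been freed is in exactly one of three places: on \texttt{Retired}, on \texttt{Limbo}, or held by the cleaner for moving or freeing. The lists contain no other cells and are linked by valid pointers.
\end{itemize}
The argument uses (G1) only for calls that have already returned.
A gate may therefore rely on (3) to establish (G1).

The cleaner frees a cell only after a successful call of \texttt{vacant} that began after the cell was taken off \texttt{Retired}. With (G1), we get:
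\begin{quote}
$(\dagger)$ While an operation is inside, the cleaner frees only cells that were taken off \texttt{Retired} before this operation entered.
\end{quote}
Consider the next step.
If it belongs to $L$, then by (2) and (R2) it dereferences and compares only pointers to cells that were not retired when the operation entered.
These are valid by $(\dagger)$.
Valid pointers are equal if and only if their origins are, so (2) is preserved.

In \texttt{retire}, the cell \texttt{p} is not yet retired, so \texttt{p} is valid.
The pointer \texttt{h} was in \texttt{Retired} while the operation was inside, so it is valid by $(\dagger)$.
The pointer found by the $\cas$ is valid by (3).
A successful $\cas$ thus prepends \texttt{p} with a valid link.
In \texttt{clean}, all pointers are valid by (3), since only the cleaner takes cells off the lists and frees them.
This completes the induction.
Linearizability follows from (2), because each wrapped operation encloses its operation of $L$.

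\smallskip\noindent\textbf{Reclamation.}
Consider a non-empty computation that ends with no operation pending, and in it the operation that finishes \texttt{leave} last.
Afterwards, this operation becomes the cleaner, reads \texttt{DIRTY}, or writes \texttt{DIRTY}.
The value \texttt{DIRTY} is only replaced at the start of a pass.
So in all three cases a complete pass follows the last \texttt{leave}, and hence the last \texttt{retire} and the last invocation.
By (G2), it frees all retired cells that remain.

\smallskip\noindent\textbf{Lock-freedom.}
Assume finitely many invocations.
By (2) and lock-freedom of $L$, there are finitely many steps of $L$.
With (G3), there are finitely many calls of \texttt{retire}, so \texttt{Retired} changes finitely often.
Each operation increments \texttt{State} at most once, and all other changes decrement it.
So \texttt{State} changes finitely often, too.
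Every \texttt{repeat} loop of the wrapper is repeated only if one of these two variables has changed during the iteration.
The lists are finite, and gate calls are finite by (G3).
Hence the computation is finite.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:prf}]
The gate uses only pointers to list cells, which are never freed, and the pointer \texttt{e}, which is not used after it has been freed.
So it has no pointer race.
The field $c_i.\mathtt{count}$ encodes the number of operations that are inside and entered at $c_i$.
It is incremented only below $id-1$ and decremented only above zero, so the links needed for \texttt{w+1} and \texttt{w-1} exist.
This invariant yields (G1) and (G2).

Consider an $n$-bounded computation.
Say that an operation has \emph{passed} $c_i$ once it has read a full $c_i.\mathtt{count}$ in \texttt{enter}.
By convention, every operation has passed $c_0$.
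Let $N_i$ be the largest number of simultaneously pending operations that have passed $c_i$, so $N_0\leq n$.
If $i\geq1$ and $N_i\geq1$, this maximum is attained at a moment when some operation reads $c_i.\mathtt{count}$ as full.
The $id-1$ operations counted there have passed $c_{i-1}$ but not $c_i$.
Every operation that has passed $c_i$ has also passed $c_{i-1}$.
Hence $N_i\leq N_{i-1}-(id-1)$.
If $c_{i+1}$ is appended, then $N_i\geq 1$, and therefore
\[ n\ >\ \sum_{j=1}^{i}(jd-1)\ \geq\ di^2/2 .\]
So the list has at most $1+\sqrt{2n/d}$ cells.

With finitely many invocations, the list is thus finite and the counters change finitely often.
This gives (G3).
The theorem follows from Lemma~\ref{lem:wrap} and (R3).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sprf} and Remark~\ref{rem:swap}]
Call a successful $\cas$ in \texttt{vacant} a \emph{reset}.
The \emph{chain} is the sequence of tokens installed in \texttt{Last} since the latest reset, or since the start if there was none.
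We add the following invariants to the induction in Lemma~\ref{lem:wrap}.
\begin{itemize}
\item[(4)] All tokens of the chain are allocated.
\item[(5)] \texttt{Last} holds the address of the newest token of the chain, and the \texttt{pred} field of each token holds the address of the one before. The value is $\nil$ if there is no such token.
\item[(6)] The token of every operation that is inside belongs to the chain.
\end{itemize}
A successful $\cas$ in \texttt{enter} preserves them, because \texttt{p} then has the address in \texttt{Last}, whatever its origin.
The cleaner frees only after a reset, and only cells that were on \texttt{Limbo} before this reset.
These are not in the new chain, so (4) is preserved.

Consider a call of \texttt{vacant}.
During the call nothing is freed, and no other reset occurs.
Distinct allocated cells have distinct addresses.
By (3) to (5), the loop therefore walks along the chain as it was when \texttt{top} was read.
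It reaches $\nil$ if and only if all these tokens are on \texttt{Limbo}.
Tokens installed in the meantime have addresses different from \texttt{top}, so the final $\cas$ succeeds if and only if there are none.
Hence at a reset all tokens of the chain are retired, and by (6) no operation is inside.
This preserves the invariants and proves (G1).

Under the premise of (G2), all tokens of the chain are retired before the pass and not freed.
They are thus on \texttt{Limbo} when \texttt{vacant} is called, and the call returns true.
For (G3), each operation installs one token, so \texttt{Last} changes finitely often, and the chain and \texttt{Limbo} are finite.

The gate dereferences only its own token before it is retired, and pointers of the list \texttt{Limbo}.
All of them are valid.
When no operation is pending, all tokens are retired.
The theorem follows from Lemma~\ref{lem:wrap} and (R3).

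With swap, \texttt{pred} is written after the token is installed but before it is retired.
This suffices, as \texttt{vacant} reads \texttt{pred} only in retired tokens.
The origin of \texttt{pred} is now the allocation of the previous token of the chain.
By (4), all pointers compared in \texttt{vacant} are then valid.\qed
\end{proof}

\section{Proofs in Section~\ref{sec:adaptive}}\label{app:adaptive}

\begin{proof}[of Theorem~\ref{thm:adaptive}]
A successful $\cas$ in Line~8 \emph{closes} the current generation and opens the next, with base \texttt{new}.
A successful $\cas$ in Line~2 makes the operation a \emph{member} of the current generation, until it executes the $\cas$ in Line~10.
We prove the following statements together, by induction on the computation.
\begin{itemize}
\item[(1)] If $j$ is current, \texttt{X} has tag $j\bmod2$ and the address of the newest token of $j$, or of $b_j$ if there is none. The \texttt{down} fields lead through all tokens of $j$ to $b_j$.
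\item[(2)] The tokens and the representation of $j$, and the bases $b_j$ and $b_{j-1}$ (if $j>0$), stay allocated while $j$ is current or has a member. No unallocated cell is accessed.
\item[(3)] A member of $j$ can close only $j$, and it leaves Lines 6 to 8 only when $j$ is closed.
\end{itemize}

\noindent\textbf{Statement (1).}
If the $\cas$ in Line~2 succeeds, \texttt{X} holds \texttt{(a,par)} at this moment.
So \texttt{tok.down} has the right address and \texttt{par} is the right parity, even after an ABA.
The field is not changed later.
Line~8 preserves (1) by (3).
In particular, a member of $j$ finds $b_j$ in Line~3.

\smallskip\noindent\textbf{Statement (3).}
Only members of $j+1$ set $b_j.\mathtt{closed}$.
So if a member of $j$ breaks in Line~7, for either reason, then $j$ is closed.
Suppose it does not break.
The generation $j'\geq j$ that was current in Line~6 has the parity of $j$.
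If $j'\geq j+2$, then the operation that closed $j+1$ had already set $b_j.\mathtt{closed}$ in Line~4, and Line~7 would have seen this.
So $j'=j$, and \texttt{a} is the address of a token of $j$.
By (2), this token stays allocated while the operation is a member, so no cell of a later generation has its address.
By (1), the $\cas$ in Line~8 can thus succeed only while $j$ is current, and \texttt{a} is then the newest token.

\smallskip\noindent\textbf{Statement (2).}
From the closing of $j$ until its last \texttt{drop} is finished, exactly one pending operation is the \emph{collector} of $j$.
At first, this is the operation that closed $j$, which sets $b_j.\mathtt{top}$ and starts at the newest token.
When the collector marks a token \texttt{HEIR}, it returns from \texttt{collect}, and the role passes to the owner of the token.
The owner is still a member.
Its $\cas$ in Line~10 will fail, and it will resume the walk below its token.

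Each token is visited once.
So if the $\cas$ in \texttt{collect} fails, the status is \texttt{OUT}.
In both cases, the walk moves past a token only after its owner has ceased to be a member.
A former member of $j$ makes no further access on behalf of $j$ unless it is the collector.
When the walk reaches $b_j$, no member is left, and the collector alone uses the tokens and the representation. It frees them once.

A published base $b_j$ is accessed only by the members and the collectors of $j$ and $j+1$.
For each of these two generations, the last access is one call of \texttt{drop} on $b_j$, made when no member is left.
The base is freed by the call whose $\cas$ comes second.
Finally, the cells freed in the else-branch of Line~9 were never published.

\smallskip\noindent\textbf{Linearizability.}
We linearize an operation at its successful $\cas$ in Line~8.
Published representations are not modified before their disposal.
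By (3), the operation has computed its result and the new representation from the one that is current at this step.

\smallskip\noindent\textbf{Lock-freedom.}
Each operation closes at most one generation, and by (3) it joins each generation at most once.
With finitely many invocations, there are thus finitely many generations and tokens, and \texttt{X} changes finitely often.
The loops in Line~2 and in Lines 6 to 8 are repeated only after a change of \texttt{X}.
The remaining inner loops traverse finite chains.

\smallskip\noindent\textbf{Space.}
By (3), the tokens of a generation belong to distinct operations, all of which are pending until it is closed.
The current generation accounts for $s$ cells, at most two bases, and at most one token per pending operation.
A pending operation $o$ holds $O(s_o+1)$ unpublished cells.
It is the collector of at most one generation $j$, and this generation was closed while $o$ was pending.
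So $j$ accounts for at most $n_o$ tokens, a representation of at most $s_o$ cells, and the bases $b_j$ and $b_{j-1}$.
Every allocated cell is among those counted.\qed
\end{proof}

\end{document}
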